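# A necessary and sufficient condition for $S+A^*TA$ to be maximal monotone of type (D)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y$ be real Banach spaces, $A:X\to Y$ a linear continuous mapping and $S:X\rightrightarrows X^*$, $T:Y\rightrightarrows Y^*$ maximal monotone operators of Gossez type (D). Assume that the projected domains of their Fitzpatrick functions meet through $A$, as they must if $S+A^*TA$ has a nonempty graph. We prove that $S+A^*TA$ is maximal monotone of type (D) if and only if two conditions on sequences from the graphs hold: a norm closedness condition and a double limit inequality. This extends a theorem of Boţ, Csetnek and Wanka, who gave a sufficient closedness condition in reflexive spaces. We show that their condition is not necessary in $\mathbb R^3$, and not sufficient in $c_0\times\mathbb R$ even for operators of type (D). We also answer their question on three versions of that condition: these are pairwise incomparable, already in $\mathbb R^2$.

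**Key Words.** maximal monotone operator, Gossez type (D), representative function, closedness condition, double limit

**AMS subject classification.** 47H05, 46N10, 46B10

## 1 Introduction

Since Rockafellar's sum theorem ([16]), much work has gone into weakening the hypotheses under which sums and compositions of maximal monotone operators remain maximal. In reflexive spaces one has generalized interior-point conditions ([14], [15]) and the weaker closedness conditions ([2], [3], [11]). Boţ, Csetnek and Wanka proved in [2, Theorem 2] that, for reflexive $X$ and $Y$, the operator $S+A^*TA$ is maximal monotone if two representative functions $f_S,f_T$ satisfy $A(\mathrm{pr}_1(\operatorname{dom}f_S))\cap\mathrm{pr}_1(\operatorname{dom}f_T)\ne\emptyset$ and

$(CQ)$ $\quad U:=\{(x^*+A^*y^*,x,y,r):f_S^*(x^*,x)+f_T^*(y^*,y)\le r\}$ is closed regarding the subspace $\{(z^*,x,Ax,r):z^*\in X^*,\,x\in X,\,r\in\mathbb R\}$.

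They asked how the conditions given by different representative functions are related.

Without reflexivity, Rockafellar's theorem itself fails, as Yang has recently shown ([22]; see also [1]). For operators of Gossez type (D) positive results remain. Voisei and Zălinescu ([21]) treated interior-point conditions, and Boţ and László ([4]) gave closedness conditions formulated in the biduals. These conditions are only sufficient. Characterizations of other kinds are known: through bounded Yosida approximations in reflexive spaces ([5]), and through representative functions of the sum itself ([20]).

In this paper we give, for $S$ and $T$ of type (D) on arbitrary Banach spaces, a closedness criterion which is necessary and sufficient for $S+A^*TA$ to be maximal monotone of type (D). Apart from the domain assumption (1) below, which is itself necessary, it involves only sequences from the two graphs. It uses no convex hull, no bidual and no choice of representative functions. The main step is to obtain norm convergent approximate solutions from a scalar double limit inequality, in the absence of any compactness.

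Several ingredients have known sources. The sequences we use resemble those of Thibault's sequential subdifferential calculus ([19]). Our approximating operators are inexact Yosida regularizations; lower limits of such regularizations were studied for type (D) in [6]. The double limit inequality is in the spirit of Grothendieck's criterion ([10]). The Fenchel duality argument in Lemma 1 and the iteration in Proposition 3 are modelled on Marques Alves and Svaiter ([12]).

Section 2 collects the tools and Section 3 contains the main theorem. Section 4 treats particular cases and gives the examples, including the answer to the question from [2]. Two open questions end the paper.

## 2 Preliminaries

### 2.1 Elements of convex analysis

All spaces are real Banach spaces, and $X$ is viewed as a subspace of $X^{**}$. Unless stated otherwise, we use norm topologies. A set $M$ is *closed regarding* a set $Z$ if $\operatorname{cl}(M)\cap Z=M\cap Z$. We write $\delta_C$, $\sigma_C$ and $N_C$ for the indicator function, the support function and the normal cone operator of $C$, and $\mathrm{pr}_1$ for the first projection.

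If $f$ is proper and convex and $g$ is finite, convex and continuous, then Fenchel's duality theorem ([23]) gives
$$(f+g)^*(x^*)=\min_{u^*}\{f^*(u^*)+g^*(x^*-u^*)\}.$$
A convex function $\Phi$ has *quadratic growth* if $\alpha\|x\|^2-\beta\le\Phi(x)\le\beta(1+\|x\|^2)$ for some $\alpha,\beta>0$ and all $x$. Then $\Phi^*$ has quadratic growth too, and both functions are Lipschitz on bounded sets.

We fix a free ultrafilter on $\mathbb N$ and denote limits along it by $\operatorname{Lim}$. For bounded sequences in a dual space they are taken in the weak\* topology.

### 2.2 Monotone operators

For $\zeta=(x,x^*)\in X\times X^*$ put
$$\|\zeta\|^2=\|x\|^2+\|x^*\|^2,\qquad c(\zeta)=\langle x^*,x\rangle,\qquad \rho(\zeta)=\tfrac12\|\zeta\|^2+c(\zeta)\ge0 .$$
The graph and the domain of $M:X\rightrightarrows X^*$ are denoted by $G(M)$ and $D(M)$. The *Fitzpatrick function* of $M$ is
$$\varphi_M(x,x^*)=\sup_{(a,a^*)\in G(M)}\{\langle x^*,a\rangle+\langle a^*,x\rangle-\langle a^*,a\rangle\}.$$

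Let $M$ be maximal monotone. A *representative function* of $M$ is a convex lower semicontinuous function $f\ge c$ with $\{f=c\}=G(M)$. The smallest one is $\varphi_M$ ([8]). If $f$ is a representative function, so is $f^\circ(x,x^*):=f^*(x^*,x)$ ([7]). We put $\psi_M=\varphi_M^\circ$. In reflexive spaces $\psi_M^\circ=\varphi_M$, and $\psi_M$ is the largest representative function.

**Definition 1.** ([9]) A maximal monotone operator $M$ is *of type (D)* if every $(x^{**},x^*)\in X^{**}\times X^*$ that is monotonically related to $G(M)$ is the weak\*$\times$norm limit of a bounded net in $G(M)$.

In reflexive spaces every maximal monotone operator is of type (D). We call a proper, convex, lower semicontinuous function $h$ on $X\times X^*$ *strong* if $h\ge c$ and $h^*(x^*,x^{**})\ge\langle x^{**},x^*\rangle$ on $X^*\times X^{**}$.

**Proposition 1.** ([13], [17], [18]) *For a monotone operator $M$ with nonempty closed graph the following are equivalent:*

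*(a) $M$ is maximal monotone of type (D);*

*(b) $M$ is maximal monotone and $\inf_{(a,a^*)\in G(M)}\langle x^{**}-a,x^*-a^*\rangle\le0$ for all $(x^{**},x^*)\in X^{**}\times X^*$;*

*(c) $M$ is maximal monotone and all its representative functions are strong;*

*(d) $M$ is quasidense, that is, $\inf_{\xi\in G(M)}\rho(\xi-\zeta)=0$ for all $\zeta\in X\times X^*$.*

**Proposition 2.** ([12, Theorem 3.4]) *If $h$ is strong and $h(\zeta)<c(\zeta)+\varepsilon$, then there is $\xi$ with $h(\xi)=c(\xi)$ and $\|\xi-\zeta\|<\sqrt{2\varepsilon}$.*

**Lemma 1.** *Let $h$ be strong and let $\Phi:X\to\mathbb R$ be convex with quadratic growth. Then*
$$\inf\{\Phi(x)+\Phi^*(-x^*)+\langle x^*,x\rangle:\ h(x,x^*)=\langle x^*,x\rangle\}=0 .$$

**Proof.** Put $g(x,x^*)=\Phi(x)+\Phi^*(-x^*)$. Then $g+c\ge0$ and
$$g^*(-x^*,-x^{**})=\Phi^*(-x^*)+\Phi^{**}(x^{**})\ge-\langle x^{**},x^*\rangle .$$
As $h$ is strong, Fenchel duality gives $\inf(h+g)\le0$. Hence both nonnegative functions $h-c$ and $g+c$ tend to $0$ along a minimizing sequence of $h+g$. This sequence is bounded, since $h$ has a continuous affine minorant and $g$ has quadratic growth. By Proposition 2 its distance from $\{h=c\}$ tends to $0$. Since $g+c$ is Lipschitz on bounded sets, the claim follows. $\square$

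## 3 Maximal monotonicity of the operator $S+A^*TA$

In this section $X$ and $Y$ are Banach spaces, $A:X\to Y$ is linear and continuous, and $S:X\rightrightarrows X^*$, $T:Y\rightrightarrows Y^*$ are maximal monotone of type (D). We write $R=S+A^*TA$ and assume
$$A(\mathrm{pr}_1(\operatorname{dom}\varphi_S))\cap\mathrm{pr}_1(\operatorname{dom}\varphi_T)\neq\emptyset. \tag{1}$$
This holds if $G(R)\ne\emptyset$. It also follows from the domain assumption of [2], for any representative functions.

To a quadruple $w=(x,x^*,y,y^*)\in X\times X^*\times Y\times Y^*$ we associate
$$z^*=x^*+A^*y^*,\qquad d=Ax-y .$$
Indices and bars on $w$ carry over to $z^*$ and $d$. Any two quadruples satisfy
$$\langle x^*-\bar x^*,x-\bar x\rangle+\langle y^*-\bar y^*,y-\bar y\rangle=\langle z^*-\bar z^*,x-\bar x\rangle-\langle y^*-\bar y^*,d-\bar d\rangle. \tag{2}$$

**Definition 2.** A sequence $(w_n)$ in $G(S)\times G(T)$ is *admissible* if $(x_n)$ and $(z_n^*)$ are bounded, $\|d_n\|\to0$ and $\liminf_n\langle y_n^*,d_n\rangle\ge0$.

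The sequences $(x_n^*)$ and $(y_n^*)$ may be unbounded. We consider the conditions

$(CL)$ $\quad$ if $(w_n)$ is admissible and $(x_n,z_n^*)\to\zeta$ in norm, then $\zeta\in G(R)$;

$(DL)$ $\quad$ every admissible sequence satisfies $\ \inf_{n<m}\langle z_m^*-z_n^*,x_n\rangle\le0$.

For representative functions $f_S,f_T$, let $U$ be the convex set appearing in $(CQ)$ and put
$$\Gamma=\{(z^*,x,Ax,\langle z^*,x\rangle):x\in X,\ z^*\in X^*\}.$$
The set $\Gamma$ lies in the subspace used in $(CQ)$. Hence $(CQ)$ implies

$(CQ^\Gamma)$ $\quad U$ is closed regarding $\Gamma$ in the norm topology.

**Theorem 1.** *Let $S$ and $T$ be maximal monotone of type (D) and let (1) hold. The following are equivalent:*

*(a) $S+A^*TA$ is maximal monotone of type (D);*

*(b) $(DL)$ and $(CL)$ hold;*

*(c) $(DL)$ holds, and $(CQ^\Gamma)$ holds for some pair of representative functions;*

*(d) $(DL)$ holds, and $(CQ^\Gamma)$ holds for every pair of representative functions.*

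We prepare the proof in several steps. Let $\operatorname{cl}_*U$ be the closure of $U$ in $(X^*,w^*)\times X\times Y\times\mathbb R$. As $U$ is convex, this closure is unchanged if $X$ and $Y$ carry their weak topologies.

**Lemma 2.** *For any representative functions $f_S,f_T$ the following hold.*

*(i) $(z^*,x,Ax,\langle z^*,x\rangle)\in U$ if and only if $(x,z^*)\in G(R)$.*

*(ii) If $(z^*,x,Ax,r)\in\operatorname{cl}_*U$, then $r\ge\varphi_R(x,z^*)$.*

*(iii) If $(w_n)$ is admissible, then there are $r_n$ with $(z_n^*,x_n,y_n,r_n)\in U$ and $r_n-\langle z_n^*,x_n\rangle\to0$.*

*(iv) If an admissible sequence violates $(DL)$, then $x^{**}=\operatorname{Lim}x_n$, $z^*=\operatorname{Lim}z_n^*$ and $r=\operatorname{Lim}\langle z_n^*,x_n\rangle$ satisfy $r<\langle x^{**},z^*\rangle$.*

**Proof.** (i) This holds because $f_S^\circ$ and $f_T^\circ$ majorize $c$, with equality exactly on the graphs.

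(ii) Let $s^*\in Sa$, $t^*\in T(Aa)$ and $a^*=s^*+A^*t^*$. Since $f_S^\circ\ge\varphi_S$ and $f_T^\circ\ge\varphi_T$, every $(z^*,x,y,r)\in U$ satisfies
$$r\ge\langle z^*,a\rangle+\langle s^*,x\rangle+\langle t^*,y\rangle-\langle a^*,a\rangle .$$
This inequality persists on $\operatorname{cl}_*U$. Put $y=Ax$ and take the supremum over $(a,a^*)\in G(R)$.

(iii) We have $f_S^*(x_n^*,x_n)+f_T^*(y_n^*,y_n)=\langle z_n^*,x_n\rangle-\langle y_n^*,d_n\rangle$. Take $r_n=\langle z_n^*,x_n\rangle+\max\{0,-\langle y_n^*,d_n\rangle\}$.

(iv) In $\langle z_m^*-z_n^*,x_n\rangle\ge\varepsilon>0$ apply $\operatorname{Lim}$ first in $m$ and then in $n$. $\square$

Next we regularize $R$. For $n\ge1$ put
$$\gamma_n(w)=\frac n2\|d\|^2+\frac1{2n}\|y^*\|^2-\langle y^*,d\rangle\ge0,$$
$$R_n=\{(x,z^*):\ w\in G(S)\times G(T),\ \gamma_n(w)\le1/n\}.$$

**Lemma 3.** *(i) $c(\zeta-\bar\zeta)\ge-2/n$ for all $\zeta,\bar\zeta\in R_n$.*

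*(ii) There are $\zeta_0\in X\times X^*$ and $C>0$ such that $c(\zeta-\zeta_0)\ge-C$ for all $n$ and all $\zeta\in R_n$.*

*(iii) If $n_k\to\infty$, then every bounded sequence $\zeta_k\in R_{n_k}$ has the form $(x_k,z_k^*)$ with $(w_k)$ admissible.*

*(iv) For each $n$ and each convex $\phi:X\to\mathbb R$ with quadratic growth there is $(x,z^*)\in R_n$ with $\phi(x)+\phi^*(-z^*)+\langle z^*,x\rangle\le1/n$.*

**Proof.** (i) The inequality $\langle u^*,v\rangle\le\frac n2\|v\|^2+\frac1{2n}\|u^*\|^2$ gives
$$\langle y^*-\bar y^*,d-\bar d\rangle\ge-\gamma_n(w)-\gamma_n(\bar w).$$
Now use (2) and the monotonicity of $S$ and $T$.

(ii), (iii) By (1) there are $(x_0,x_0^*)\in\operatorname{dom}\varphi_S$ and $(Ax_0,y_0^*)\in\operatorname{dom}\varphi_T$. For $\bar w=(x_0,x_0^*,Ax_0,y_0^*)$, the left side of (2) is bounded below on $G(S)\times G(T)$, say by $-C_0$. If $\gamma_n(w)\le1/n$, then
$$\langle y^*,d\rangle\ge\frac n2\|d\|^2-\frac1n,\qquad\langle y_0^*,d\rangle\le\frac n4\|d\|^2+\|y_0^*\|^2 .$$
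With $\zeta_0=(x_0,x_0^*+A^*y_0^*)$ we obtain
$$c((x,z^*)-\zeta_0)\ge\frac n4\|d\|^2-C_0-1-\|y_0^*\|^2 .$$
This proves (ii). In the situation of (iii) it shows that $d_k\to0$. Moreover $\langle y_k^*,d_k\rangle\ge-1/n_k$, so $(w_k)$ is admissible.

(iv) By Proposition 1, $h=\varphi_S(x,x^*)+\varphi_T(y,y^*)$ is a strong function over the space $X\times Y$, and $\{h=c\}=G(S)\times G(T)$. The function $\Phi(x,y)=\phi(x)+\frac n2\|Ax-y\|^2$ has quadratic growth, and
$$\Phi^*(-x^*,-y^*)=\phi^*(-z^*)+\frac1{2n}\|y^*\|^2 .$$
So the expression minimized in Lemma 1 equals
$$[\phi(x)+\phi^*(-z^*)+\langle z^*,x\rangle]+\gamma_n(w).$$
Both terms are nonnegative, and we choose $w$ making their sum at most $1/n$. $\square$

The next lemma is where $(DL)$ replaces compactness.

**Lemma 4.** *Assume $(DL)$. For every $\beta\ge0$ there is $K>0$ with the following property. Whenever $\|\zeta\|\le\beta$ and $0<\varepsilon\le1$, there are $b\in X$ and $\zeta_n=(x_n,z_n^*)\in R_n$, $n\ge1$, such that*
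$$\|\zeta_n\|\le K,\qquad\operatorname{Lim}\|x_n-b\|\le\varepsilon,\qquad\operatorname{Lim}\rho(\zeta_n-\zeta)\le K\varepsilon .$$

**Proof.** Write $\zeta=(a,a^*)$. For a finite-dimensional subspace $F\subseteq X$ let
$$g_F(v)=\tfrac12\|v\|^2+\varepsilon\operatorname{dist}(v,F).$$
By Fenchel duality,
$$g_F^*(v^*)=\min\{\tfrac12\|v^*-q\|^2:\ q\in F^\perp,\ \|q\|\le\varepsilon\}.$$
Apply Lemma 3(iv) to $\phi(x)=g_F(x-a)-\langle a^*,x\rangle$. We get $(x,z^*)\in R_n$ and $q\in F^\perp$ with $\|q\|\le\varepsilon$ such that $v=x-a$ and $p=z^*-a^*+q$ satisfy
$$\rho(v,p)+[\varepsilon\operatorname{dist}(v,F)-\langle q,v\rangle]\le1/n .$$
Both summands are nonnegative, so
$$\rho(v,p)\le1/n,\qquad\langle q,v\rangle\ge\varepsilon\operatorname{dist}(v,F)-1/n. \tag{3}$$
Fix one such choice for each pair $(n,F)$.

We have $(x,z^*)-\zeta_0=(v,p)+\eta$, where $\|\eta\|\le\beta':=\beta+\|\zeta_0\|+1$. Lemma 3(ii) and (3) give
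$$-C\le1-\tfrac12\|(v,p)\|^2+\beta'\|(v,p)\|+\tfrac12\beta'^2 .$$
Thus all chosen points are bounded by a constant that depends on $\beta$, but not on $n$, $F$, $\zeta$ or $\varepsilon$.

We claim that there is $F$ for which $\operatorname{dist}(v_{n,F},F)<\varepsilon$ for all large $n$. Suppose not. Starting from $F_1=\{0\}$, choose inductively $n_k>n_{k-1}$ such that $v_k:=v_{n_k,F_k}$ satisfies $\operatorname{dist}(v_k,F_k)\ge\varepsilon$, and put $F_{k+1}=F_k+\mathbb Rv_k$. Denote the accompanying elements by $x_k,z_k^*,p_k,q_k$.

For $l>k$ we have $\langle q_l,v_k\rangle=0$ and $\langle p_l,v_k\rangle\ge-\frac12\|p_l\|^2-\frac12\|v_k\|^2$. Together with (3) this yields
$$\begin{aligned}\langle z_l^*-z_k^*,x_k\rangle&=\langle p_l,v_k\rangle-\langle p_k,v_k\rangle+\langle q_k,v_k\rangle+\langle z_l^*-z_k^*,a\rangle\\&\ge\varepsilon^2-\frac2{n_k}+\tau_k-\tau_l,\end{aligned}$$
where $\tau_k=\frac12\|p_k\|^2-\langle z_k^*,a\rangle$. The sequence $(\tau_k)$ is bounded. Along a suitable subsequence, the right side is therefore at least $\varepsilon^2/2$ whenever $l>k$. By Lemma 3(iii) this contradicts $(DL)$, and the claim is proved.

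Take $F$ as in the claim, and let $\zeta_n$ be the point chosen for $(n,F)$. For large $n$ pick $e_n\in F$ with $\|v_{n,F}-e_n\|<\varepsilon$. The sequence $(e_n)$ is bounded in a finite-dimensional space, so $b=a+\operatorname{Lim}e_n$ satisfies $\operatorname{Lim}\|x_n-b\|\le\varepsilon$. Finally, $\zeta_n-\zeta=(v_{n,F},\,p_{n,F}-q_{n,F})$. The last estimate of the lemma follows from (3), because $\|q_{n,F}\|\le\varepsilon$ and $\rho$ is Lipschitz on bounded sets. $\square$

**Proposition 3.** *If $(DL)$ holds, then*
$$R_\infty=\{\zeta\in X\times X^*:\ \operatorname{Lim}\operatorname{dist}(\zeta,R_n)=0\}$$
*is the graph of a maximal monotone operator of type (D).*

**Proof.** The set $R_\infty$ is closed, and it is monotone by Lemma 3(i). By Proposition 1 it suffices to prove that it is quasidense.

We say that a bounded sequence $\xi_n=(u_n,u_n^*)$ *$\delta$-approaches* $\xi=(u,u^*)$ if $\operatorname{Lim}\|u_n-u\|\le\delta$ and $\operatorname{Lim}u_n^*=u^*$. In that case
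$$\|\xi\|\le\operatorname{Lim}\|\xi_n\|+\delta,\qquad|c(\xi)-\operatorname{Lim}c(\xi_n)|\le\delta\sup_n\|\xi_n\|. \tag{4}$$

Fix $\zeta^0\in X\times X^*$. Let $K_0$ and $K$ be the constants of Lemma 4 for $\beta=\|\zeta^0\|$ and $\beta=K_0+2$, respectively. The constants $K_1,K_2,K_3$ below depend only on $\|\zeta^0\|$, $K_0$ and $K$. Let $0<\varepsilon\le1$ and $\varepsilon_k=4^{-k}\varepsilon$.

Given $\zeta^k$, apply Lemma 4 to $\zeta^k$ and $\varepsilon_k$. We obtain points $\zeta^k_n\in R_n$ which $\varepsilon_k$-approach a point $\zeta^{k+1}$, whose first component is $b$. For $k=0$, (4) gives
$$\|\zeta^1\|\le K_0+1,\qquad\rho(\zeta^1-\zeta^0)\le K_1\varepsilon. \tag{5}$$

Let $k\ge1$ and suppose that $\|\zeta^j\|\le K_0+2$ for $1\le j\le k$. The sequences $(\zeta_n^k-\zeta_n^{k-1})_n$ and $(\zeta_n^k-\zeta^k)_n$ both $5\varepsilon_k$-approach $\zeta^{k+1}-\zeta^k$. By (4) and Lemma 3(i),
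$$\operatorname{Lim}_n c(\zeta_n^k-\zeta^k)\ge\operatorname{Lim}_n c(\zeta_n^k-\zeta_n^{k-1})-K_2\varepsilon_k\ge-K_2\varepsilon_k .$$
On the other hand, $\operatorname{Lim}_n\rho(\zeta_n^k-\zeta^k)\le K\varepsilon_k$. Hence $\frac12\operatorname{Lim}_n\|\zeta_n^k-\zeta^k\|^2\le(K+K_2)\varepsilon_k$. Using (4) again, we get
$$\operatorname{Lim}_n\|\zeta_n^k-\zeta^k\|\le K_32^{-k}\sqrt\varepsilon,\qquad\|\zeta^{k+1}-\zeta^k\|\le K_32^{-k}\sqrt\varepsilon. \tag{6}$$

If $K_3\sqrt\varepsilon\le1$, then (5) and (6) give $\|\zeta^{k+1}\|\le K_0+2$, so the induction continues. By (6), $(\zeta^k)$ converges to some $\bar\zeta$ with $\|\bar\zeta-\zeta^1\|\le K_3\sqrt\varepsilon$. Moreover,
$$\operatorname{Lim}_n\operatorname{dist}(\bar\zeta,R_n)\le\|\bar\zeta-\zeta^k\|+K_32^{-k}\sqrt\varepsilon\to0\qquad(k\to\infty).$$
Thus $\bar\zeta\in R_\infty$. By (5) and the Lipschitz continuity of $\rho$ on bounded sets, $\rho(\bar\zeta-\zeta^0)\to0$ as $\varepsilon\downarrow0$. $\square$

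**Proof of Theorem 1.** "(a) ⇒ (d)" Let $(z^*,x,Ax,\langle z^*,x\rangle)\in\operatorname{cl}_*U$. By Lemma 2(ii), $(x,z^*)$ is monotonically related to $G(R)$, so it belongs to $G(R)$. Lemma 2(i) now gives $(CQ^\Gamma)$, even for the larger closure $\operatorname{cl}_*U$.

Suppose that an admissible sequence violates $(DL)$, and take $x^{**},z^*,r$ from Lemma 2(iv). Let $(a,a^*)\in G(R)$, say $a^*=s^*+A^*t^*$ with $s^*\in Sa$ and $t^*\in T(Aa)$. By (2),
$$\langle z_n^*-a^*,x_n-a\rangle\ge\langle y_n^*-t^*,d_n\rangle ,$$
and the lower limit of the right side is nonnegative. Applying $\operatorname{Lim}$ gives
$$\langle x^{**}-a,z^*-a^*\rangle\ge\langle x^{**},z^*\rangle-r>0\qquad\text{for all }(a,a^*)\in G(R).$$
This contradicts Proposition 1(b).

"(d) ⇒ (c)" is clear.

"(c) ⇒ (b)" Let $(w_n)$ be admissible with $(x_n,z_n^*)\to(x,z^*)$. By Lemma 2(iii), $(z^*,x,Ax,\langle z^*,x\rangle)\in\operatorname{cl}(U)\cap\Gamma\subseteq U$. By Lemma 2(i), $(x,z^*)\in G(R)$.

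"(b) ⇒ (a)" Each point of $R_\infty$ is the norm limit of points $\zeta_k\in R_{n_k}$ with $n_k\to\infty$. Lemma 3(iii) and $(CL)$ give $R_\infty\subseteq G(R)$. Since $R$ is monotone, Proposition 3 shows that $G(R)=R_\infty$ and that $R$ is maximal monotone of type (D). $\square$

**Remark 1.** Closedness conditions in the biduals, of the kind used in [4], imply (c) directly. Suppose that
$$\widetilde U=\{(x^*+A^*y^*,x^{**},y^{**},r):f_S^*(x^*,x^{**})+f_T^*(y^*,y^{**})\le r\}$$
is weak\* closed regarding the subspace $\{y^{**}=A^{**}x^{**}\}$. Then $(CQ^\Gamma)$ holds, since $U\subseteq\widetilde U$ and $\widetilde U\cap\Gamma\subseteq U$. If $(DL)$ failed, Lemma 2(iii) and (iv) would give $(z^*,x^{**},A^{**}x^{**},r)\in\widetilde U$ with $r<\langle x^{**},z^*\rangle$. This is impossible, because $f_S$ and $f_T$ are strong.

**Remark 2.** The type (D) hypothesis cannot be omitted. Yang ([22, Theorem 1, its proof, and Section 4]) constructs a maximal monotone operator $T$ on $c_0$ with $0\notin\operatorname{cl}D(T)$ and $\inf_{G(T)}c>-\infty$. For $X=\mathbb R$, $S=0$ and $A=0$, condition (1) holds and there are no admissible sequences. So (b) holds, although $G(R)=\emptyset$.

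## 4 Particular cases and examples

### 4.1 Reflexive spaces and compactness assumptions

The assumptions of Section 3 remain in force in this subsection.

**Corollary 1.** *Suppose that the bounded subsets of $D(S)$ are relatively weakly compact. Then $S+A^*TA$ is maximal monotone of type (D) if and only if $\operatorname{cl}_*(U)\cap\Gamma\subseteq U$ for some, equivalently every, pair of representative functions.*

*In particular, if $X$ and $Y$ are reflexive, then $S+A^*TA$ is maximal monotone if and only if $(CQ^\Gamma)$ holds.*

**Proof.** Necessity was shown in the proof of Theorem 1. For sufficiency we only have to check $(DL)$. If it fails, then the point $x:=x^{**}$ of Lemma 2(iv) lies in $X$. By Lemma 2(iii), $(z^*,x,Ax,r)\in\operatorname{cl}_*U$ with $r<\langle z^*,x\rangle$.

Increasing the last coordinate preserves $\operatorname{cl}_*U$. Hence $(z^*,x,Ax,\langle z^*,x\rangle)\in\operatorname{cl}_*(U)\cap\Gamma\subseteq U$, and so $(x,z^*)\in G(R)$. Lemma 2(ii) then gives $r\ge\langle z^*,x\rangle$, a contradiction.

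If $X$ is reflexive, then $\operatorname{cl}_*U=\operatorname{cl}U$ by convexity. $\square$

Since $(CQ)$ implies $(CQ^\Gamma)$, Corollary 1 contains [2, Theorem 2]. Example 1 shows that the improvement is strict.

**Corollary 2.** *Suppose that the bounded subsets of $D(S)$ are relatively norm compact. Then $S+A^*TA$ is maximal monotone of type (D) if and only if $(CL)$ holds.*

**Proof.** For an admissible sequence, $x=\operatorname{Lim}x_n$ exists in norm, so $\operatorname{Lim}\langle z_n^*,x_n\rangle=\langle z^*,x\rangle$. By Lemma 2(iv), $(DL)$ holds. $\square$

### 4.2 The operators $A^*TA$ and $S+T$

For $S=0$, Theorem 1 applies to $A^*TA$, with $z_n^*=A^*y_n^*$ and $x_n$ ranging over $X$. For $Y=X$ and $A=\mathrm{id}_X$, it applies to $S+T$, with $z_n^*=x_n^*+y_n^*$ and $d_n=x_n-y_n$.

All our examples concern $S+T$, where
$$X=E\times\mathbb R,\qquad L=E\times\{0\},\qquad T=N_L ,$$
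for a Banach space $E$. In each of them $G(S+T)\neq\emptyset$, so the domain assumptions hold for all representative functions. The operator $T$ is of type (D), and its only representative function is $\delta_{L\times L^\perp}$.

We write the points of $X\times X^*$ as $(x,s;p,u)$, with $x\in E$, $p\in E^*$ and $s,u\in\mathbb R$. For a function $g$ on $X\times X^*$ put
$$V(g)=\{(x,s,p,r):\ g(x,s;p,u)\le r\text{ for some }u\in\mathbb R\}.$$
Up to the order of the coordinates, $U=V(f_S^\circ)\times\mathbb R\times L$. Therefore
$$(CQ)\text{ holds for }f_S\iff V(f_S^\circ)\text{ is closed regarding }\{s=0\}. \tag{7}$$

### 4.3 Examples in finite dimensions

**Example 1.** *In $\mathbb R^3$ the sum may be maximal monotone while $(CQ)$ fails for all representative functions.*

Take $E=\mathbb R^2$ and $S=N_C$, where
$$C=\{(x_1,x_2,s):\ s\ge0,\ \ t^2x_1+x_2+s/t\ge2t\ \text{ for all }t>0\}.$$
Then $C\cap L=\{(x_1,x_2,0):x_1>0,\ x_1x_2\ge1\}$. At the relative boundary point $(1/t,t,0)$ we have $-(t^2,1,1/t)\in N_C(1/t,t,0)$. It follows that $N_C+N_L=N_{C\cap L}$, which is maximal monotone.

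The only representative function of $S$ is $g=\delta_C(x,s)+\sigma_C(p,u)$, and $g^\circ=g$ (see [2, Section 2.2]). Fix $x=(1,1)$. As $\sigma_C(-t^2,-1,-1/t)=-2t$, the point $(x,0,(-t^2,-1),0)$ lies in $V(g)$ for all $t>0$.

For every $s>0$, however, $(x_1,-1,s)\in C$ if $x_1$ is large. Hence $\sigma_C(0,-1,u)\ge1$ for all $u$, and $(x,0,(0,-1),0)\notin V(g)$. By (7), $(CQ)$ fails.

We now answer the question raised in [2, Section 5].

**Theorem 2.** *Consider $(CQ)$ for sums $S+T$ of maximal monotone operators on $\mathbb R^2$ with $D(S)\cap D(T)\ne\emptyset$. None of the three conditions given by the pairs $(\varphi_S,\varphi_T)$, $(\varphi_S,\psi_T)$ and $(\psi_S,\psi_T)$ implies another.*

**Proof.** Take $E=\mathbb R$ and $T=N_L$, so that $\varphi_T=\psi_T$. We construct one $S$ for which $(CQ)$ holds with $\varphi_S$ but not with $\psi_S$, and one for which the opposite happens. These two examples, together with those obtained by interchanging $S$ and $T$, refute all six implications.

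Let $\theta$ be convex and $\omega$ concave, both differentiable on $(0,\infty)$, with $\theta(q)\to+\infty$ as $q\downarrow0$. Put $\Phi(p,u)=\theta(p)$ if $p>0$ and $u\le\omega(p)$, and $\Phi(p,u)=+\infty$ otherwise. Then $S=(\partial\Phi)^{-1}$ is maximal monotone. Its graph consists of the points
$$(\theta'(q)-\bar s\,\omega'(q),\ \bar s;\ q,\ \bar u)\quad\text{with}\quad q>0,\ \ \bar s\ge0,\ \ \bar u\le\omega(q),\ \ \bar s(\bar u-\omega(q))=0 .$$
Thus $\varphi_S(x,s;p,u)$ is the supremum over these parameters of
$$qx+\bar us+\theta'(q)(p-q)+\bar s\,[u-\omega(q)-\omega'(q)(p-q)].$$
It equals
$$H(x,s,p):=\sup_{q>0}\{qx+s\,\omega(q)+\theta'(q)(p-q)\}$$
if $s\ge0$ and $u\le\tilde\omega(p):=\inf_{q>0}\{\omega(q)+\omega'(q)(p-q)\}$. Otherwise it is $+\infty$.

*First example: $\theta=-\ln$ and $\omega=\ln$.* Here $\tilde\omega(p)=\ln p$ for $p>0$, and $\tilde\omega(0)=-\infty$. Also $H(-a^2,0,b^2)=1-2ab$ for $a\ge0$, $b>0$. So $V(\varphi_S)$ contains $(0,0,b^2,1)$ for all $b>0$, but not $(0,0,0,1)$. By (7), $(CQ)$ fails for $\psi_S$.

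Now let $(x,0,p,r)\in\operatorname{cl}V(\psi_S)$. The Young–Fenchel inequality with the test point $(-a^2,0;b^2,\ln b^2)$ gives an affine minorant of $\psi_S$ that does not depend on $u$. Hence
$$r+1\ge b^2x-a^2p+2ab\qquad\text{for all }a,b>0 .$$
Scaling $(a,b)$ gives $r\ge-1$ and $a^2p-b^2x\ge2ab$. The latter forces $p>0$ and $x\le-1/p$. So $(x,p)$ is a convex combination of two points of the form $(-1/q,q)$, $q>0$. At $(-1/q,0;q,\ln q)\in G(S)$ we have $\psi_S=-1$. By convexity, $(x,0,p,r)\in V(\psi_S)$. Thus $(CQ)$ holds for $\varphi_S$.

*Second example: $\theta(q)=1/q$ and $\omega(q)=-q^2$.* Now $\tilde\omega(p)\ge-p^2$ is finite everywhere. Therefore $V(\varphi_S)=\{s\ge0,\ H\le r\}$ is closed, and $(CQ)$ holds for $\psi_S$.

The convex set $V(\psi_S)$ contains $(-1/q^2,0,q,-1/q)$ for all $q>0$. Combining $q=1$ and $q=n$ with weights $1-1/n$ and $1/n$, we see that $(-1,0,2,-1)\in\operatorname{cl}V(\psi_S)$.

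Suppose that $\psi_S(-1,0;2,u)\le-1$ for some $u$. For $t>0$ and $\lambda\in\mathbb R$,
$$\varphi_S(t\lambda,t;\tfrac12,-\tfrac14)=\tfrac12+\sup_{q>0}\{t(\lambda q-q^2)-\tfrac12(1-1/q)^2\}.$$
The Young–Fenchel inequality then yields
$$2\lambda+u\le\sup_{q>0}\Big\{\lambda q-q^2-\frac{(1-1/q)^2}{2t}\Big\}.$$
As $t\downarrow0$, the right side tends to $\lambda-1$. Thus $\lambda\le-1-u$ for every $\lambda\in\mathbb R$, which is absurd. So $(CQ)$ fails for $\varphi_S$. $\square$

### 4.4 The double limit inequality cannot be omitted

Let $E=\ell_2$ or $E=c_0$, so that $E^*\subseteq\ell_2\subseteq E$. Let $|\cdot|$ be the norm of $\ell_2$. Let $B_0=0,B_1,B_2,\dots$ be bounded linear operators on $\ell_2$ with $\langle B_np,p\rangle\ge0$ for all $p$. Choose $0=t_0<t_1<\dots$ with
$$t_{n+1}-t_n\ge\max\{1,\|B_{n+1}-B_n\|\}.$$
Put $Q_t=0$ for $t\le0$ and $Q_{t_n}=B_n$, and interpolate affinely. Define $S$ by
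$$G(S)=\{(3p+Q_{\ln u}p,\,-|p|^2/u;\ p,u):p\in E^*,\,u>0\}\ \cup\ \{(0,s;0,0):s\le0\}. \tag{8}$$

**Lemma 5.** *The operator $S$ is maximal monotone of type (D), and $S+N_L$ is not maximal monotone.*

**Proof.** The map $M(p,u)=(3p+Q_{\ln u}p,-|p|^2/u)$ is continuous on $E^*\times(0,\infty)$ and piecewise $C^1$ along segments. Given a direction $(\dot p,\dot u)$, put $\alpha=|\dot p|$ and $\beta=|\dot u||p|/u$. As $t\mapsto Q_t$ is $1$-Lipschitz, the derivative of $\langle M,(\dot p,\dot u)\rangle$ in this direction is at least $3\alpha^2-3\alpha\beta+\beta^2\ge0$. So the first set in (8) is monotone. The second set is monotone too, and the monotonicity product of a point of the first with a point of the second is at least $2|p|^2-us\ge0$.

Let $(x,s;p,u)\in X^{**}\times X^*$ be monotonically related to $G(S)$. If $u>0$, testing at $(p,u)+t(\dot p,\dot u)$ and letting $t\downarrow0$ gives $(x,s)=M(p,u)$. If $u\le0$, then for all $\bar p\in E^*$ and $0<\bar u\le1$,
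$$\langle3\bar p-x,\bar p-p\rangle\ge(\bar u-u)(|\bar p|^2/\bar u+s).$$
Taking $\bar p\ne0$ and $\bar u\downarrow0$ excludes $u<0$. For $u=0$, taking $\bar p=p$ and $\bar u\downarrow0$ gives $p=0$. What remains is $2|\bar p|^2-\langle x,\bar p\rangle\ge\bar us$, which forces $x=0$ and $s\le0$.

In all cases the point belongs to $G(S)$, so $S$ is maximal monotone of type (D). Finally, $G(S+N_L)=\{0\}\times L^\perp$ is properly contained in the monotone set $\{0\}\times X^*$. $\square$

**Example 2.** *In a Hilbert space, $(CL)$ alone does not imply maximality.*

Take $E=\ell_2$ and $B_n=I+\Sigma^n$ for $n\ge1$, where $\Sigma$ is the right shift. A norm convergent admissible sequence provides $(x_n,s_n;p_n,u_n)\in G(S)$ with $x_n\to x$, $p_n\to p$ and $s_n\to0$. Note that $\|Q_t\|\le2$ for all $t$.

If $p\neq0$, then $u_n\to\infty$, and for large $n$
$$Q_{\ln u_n}p-p=\Sigma^{m_n}((1-\lambda_n)p+\lambda_n\Sigma p),\qquad m_n\to\infty,\quad\lambda_n\in[0,1].$$
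The left side converges in norm. The right side converges weakly to $0$, and its norm is at least $\min_{\lambda\in[0,1]}|(1-\lambda)p+\lambda\Sigma p|>0$. This is a contradiction. Hence $p=0$ and $x=0$, so $(CL)$ holds. By Lemma 5 the sum is not maximal.

The last result shows that the theorem of [2] does not carry over to nonreflexive spaces as it stands, even for operators of type (D). Triangular matrices similar to the one in its proof are a familiar source of counterexamples; see for instance [22].

**Theorem 3.** *On $X=c_0\times\mathbb R$ there are maximal monotone operators $S,T$ of type (D), with $D(S)\cap D(T)\neq\emptyset$, such that $S+T$ is not maximal monotone, although $(CQ)$ holds for $(\varphi_S,\varphi_T)$ with the weak\* topology on $X^*$.*

**Proof.** Let $k:\mathbb N\to\mathbb N$ take every value infinitely often. Put $v_i=2e_i+e_{k(i)}$, where $e_i$ are the unit vectors. Define $B:\ell_1\to\ell_\infty$ by the lower triangular matrix with entries
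$$B_{ij}=2\langle v_i,v_j\rangle\quad(j<i),\qquad B_{ii}=|v_i|^2 .$$

We first show that $Bp\in c_0$ only for $p=0$. The vector $W=\sum_jp_jv_j\in\ell_1$ satisfies $\|W\|_1\ge\|p\|_1$, and $(Bp)_i-2\langle v_i,W\rangle\to0$. If $Bp\in c_0$, then $2W_i+W_{k(i)}\to0$. By the choice of $k$ we get $W=0$, and so $p=0$.

Let $B_n$ consist of the first $n$ rows of $B$, followed by zero rows. It is a finite matrix, and $\langle B_np,p\rangle=|\sum_{i\le n}p_iv_i|^2\ge0$. Define $S$ by (8) with $E=c_0$, and let $T=N_L$. In view of Lemma 5, it remains to verify $(CQ)$.

Let $q$ be finitely supported. Then so is $q'=-3q-B^\top q$. There are $C,u_0>0$ such that $|(Q_{\ln u}-B)^\top q|$ is at most $C$ for all $u>0$ and vanishes for $u\ge u_0$. Since $c\ge0$ on $G(S)$, we have for every $v>0$
$$\varphi_S(q',0;q,v)\le\sup_{p\in\ell_1,\,u>0}\Big\{\langle(Q_{\ln u}-B)^\top q,p\rangle-\frac{v|p|^2}u\Big\}\le\frac{C^2u_0}{4v}.$$
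By the Young–Fenchel inequality, every $(x,s,p,r)\in V(\varphi_S^\circ)$ satisfies
$$r\ge\langle q,x\rangle+vs+\langle p,q'\rangle-\frac{C^2u_0}{4v}.$$
As $q'\in c_0$, this inequality persists on the closure of $V(\varphi_S^\circ)$ taken with the weak\* topology in $p$.

At a point of this closure with $s=0$, letting $v\to\infty$ gives $r\ge\langle q,x-3p-Bp\rangle$ for all finitely supported $q$. Hence $r\ge0$ and $Bp=x-3p\in c_0$. Therefore $p=0$ and $x=0$. The point $(0,0,0,r)$ lies in $V(\varphi_S^\circ)$, because $(0,0;0,0)\in G(S)$. By (7), $(CQ)$ holds. $\square$

## 5 Some open questions

Theorem 1 decides when $S+A^*TA$ is maximal monotone *and* of type (D). For reflexive $X$ the second property is automatic. In general we do not know whether a maximal monotone operator $S+A^*TA$, with $S$ and $T$ of type (D), must again be of type (D). A positive answer would make $(DL)$ and $(CL)$ a characterization of maximality alone.

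Theorem 3 uses the Fitzpatrick functions, and by Theorem 2 other choices lead to different conditions. We do not know whether $(CQ)$ for the pair $(\psi_S,\psi_T)$, with the weak\* topology on $X^*$, guarantees maximality for operators of type (D) in every Banach space.
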